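# Inverse Entropic Optimal Transport Attains Optimal Semi-supervised Rates via Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised domain translation asks for conditional distributions $\pi^*(\cdot|x)$ on $\mathbb R^D$, $x\in\mathbb R^d$, given few pairs and many unpaired samples. Persiianov et al. model them by a log-sum-exp cost with $M$ terms and a Gaussian mixture potential with $N$ components. Their main theorem states that some $M$ and $N$ make the KL error arbitrarily small. We determine how large the model and the samples must be. For entropic transport plans on cubes with a $\beta$-Hölder cost, the error is at most of order $M^{-2\beta/D}$ plus the error of fitting the target marginal with $N$ Gaussians. The first term is optimal for every $N$. For marginals with $\alpha$-Hölder log-density, $\alpha\le\beta$, we also find the dependence on $N$ up to a logarithmic factor. With $P$ pairs and $R$ target samples, the minimax KL risk then has exact order $P^{-2\beta/(2\beta+d+D)}+R^{-2\alpha/(2\alpha+D)}$. It is attained within the same parameterization by minimizing the inverse transport loss with a centering penalty.

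## 1 Introduction

In domain translation, matched pairs $(x,y)\sim\pi^*$ are often expensive, while samples of the marginals $\pi_x^*$ and $\pi_y^*$ are cheap. Persiianov et al. (2024) proposed a likelihood-based loss, EBiEOT, that uses both kinds of data, and identified it with inverse entropic optimal transport (EOT). Their parameterization, EBiEOT-GMM, has closed-form normalization and sampling. Their Theorem 3.3 asserts that it is a universal approximator in KL divergence.

That theorem does not bound the size of the model or of the sample. It also does not separate the roles of the cost, which is fitted on pairs, and the potential, which is fitted on unpaired targets. Yet any benefit of unpaired data must come from this separation. We therefore ask: *how much of the work can the potential take over, and how many pairs does this save?*

Our **main contributions** are:

1. We prove an approximation rate in which the size of the cost depends only on the smoothness of the dependence between $x$ and $y$. The size of the potential depends only on the target marginal (§3.3).
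2. We prove lower bounds with no restriction on the parameters or the networks. They match up to constants in $M$ and up to a logarithmic factor in $N$ (§3.3).
3. We find the semi-supervised minimax risk up to constants, and show that a penalized EBiEOT-GMM estimator attains it (§3.4).

We also replace the assumptions of the qualitative theorem by conditions that are necessary and sufficient when $x$ has a finite second moment (§3.1).

**Notations.** Put $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]^D$. For $F:\mathbb R^k\to\mathbb R$, the Hölder norm $\|F\|_\gamma$ bounds all derivatives of order at most $j=\lceil\gamma\rceil-1$, and the $(\gamma-j)$-Hölder constants of those of order $j$. On a cube we take the infimum over extensions. We fix $0<\alpha\le\beta$ and $L>0$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the dimensions and the Hölder exponents and radii. Gaussian mixtures have positive weights and need not be normalized.

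## 2 Background

### 2.1 Semi-supervised Domain Translation via Inverse EOT

**Data.** We observe $P\ge2$ independent pairs $(x_i,y_i)\sim\pi^*$. Further independent draws from the marginals extend them to samples $x_1,\dots,x_Q$ and $y_1,\dots,y_R$, with $Q,R\ge P$.

**Model.** The entropic regularization can be scaled to $1$. EBiEOT-GMM is then

$$c^\theta(x,y)=-\log\sum_{m=1}^Mv_m(x)e^{\langle a_m(x),y\rangle},\qquad f^\theta(y)=\log\sum_{n=1}^Nw_n\,\mathcal N(y|b_n,B_n),\tag{1}$$

$$\pi^\theta(y|x)=e^{f^\theta(y)-c^\theta(x,y)}/Z^\theta(x),$$

where $a_m$ and $v_m>0$ are ReLU networks and $Z^\theta$ normalizes over $\mathbb R^D$. Each $\pi^\theta(\cdot|x)$ is a mixture of the $MN$ Gaussians $\mathcal N(b_n+B_na_m(x),B_n)$ (Persiianov et al., 2024, Proposition 3.2). Let $\Theta_{M,N}$ be the set of models with at most $M$ cost terms and $N$ potential components.

**Loss and error.** The empirical EBiEOT loss is

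$$\widehat{\mathcal L}(\theta)=\frac1P\sum_{i\le P}c^\theta(x_i,y_i)-\frac1R\sum_{i\le R}f^\theta(y_i)+\frac1Q\sum_{i\le Q}\log Z^\theta(x_i).\tag{2}$$

Up to an additive constant, its expectation is

$$\mathcal K(\theta)=\mathbb E_{x\sim\pi_x^*}\mathrm{KL}\big(\pi^*(\cdot|x)\,\|\,\pi^\theta(\cdot|x)\big).$$

This equals $\mathrm{KL}(\pi^*\|\pi^\theta)$ when $\pi^\theta$ is given the marginal $\pi_x^*$. We use the symbol $\mathcal K$ for other conditional densities as well.

### 2.2 Entropic Plans with Smooth Costs

Let $\mathcal C_\beta$ be the set of laws on $\mathcal X\times\mathcal Y$ of the form

$$\pi^*=r\cdot(\pi^*_x\otimes\pi^*_y),\qquad\|\log r\|_\beta\le L.$$

The marginal $\pi_x^*$ is arbitrary, and $\pi_y^*$ is an arbitrary density.

Up to the value of $L$, these are exactly the EOT plans of $\beta$-Hölder costs. Such a law is the plan of the cost $-\log r$. Conversely, the plan of a cost $c^*$ has $r=e^{u(x)+v(y)-c^*}$, where $e^{-u}=\int e^{v-c^*}d\pi_y^*$ and $e^{-v}=\int e^{u-c^*}d\pi_x^*$. After normalizing $\int e^vd\pi_y^*=1$, these equations bound $\|u\|_\beta$ and then $\|v\|_\beta$ in terms of $\|c^*\|_\beta$, whatever the marginals (cf. Genevay et al., 2019).

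For a set $\mathcal V$ of densities on $\mathcal Y$, put $\mathcal C_\beta(\mathcal V)=\{\pi^*\in\mathcal C_\beta:\pi_y^*\in\mathcal V\}$. Our main example is $\mathcal V_\alpha=\{\nu:\|\log\nu\|_\alpha\le L\}$. These densities jump to zero at the boundary of $\mathcal Y$, and the model, which lives on $\mathbb R^D$, must reproduce the jump.

## 3 Approximation and Learning Rates for EBiEOT-GMM

In §3.1 we treat approximation without smoothness. In §3.2 we construct a subfamily of (1), which gives the approximation rates of §3.3 and the learning rates of §3.4. All proofs are in Appendix A.

### 3.1 Universal Approximation

The KL guarantee of Persiianov et al. (2024, Appendix E.4) assumes conditional densities that are Hölder in $x$, bounded above, and bounded away from zero. The last condition cannot hold on all of $\mathbb R^D$. If it is read on a bounded set, the following statement covers it.

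**Proposition 3.1 (Approximable plans).** *Let $\pi^*$ be a law on $\mathbb R^d\times\mathbb R^D$. Suppose that it has conditional densities, $\mathbb E\|y\|^2<\infty$ and $\mathbb E\log^+\pi^*(y|x)<\infty$. Then $\inf_M\inf_{\Theta_{M,1}}\mathcal K=0$. If $\mathbb E\|x\|^2<\infty$ and one of the three conditions fails, then $\mathcal K(\theta)=\infty$ for every model (1).*

Thus $N=1$ already gives universality, and the role of the potential shows only in rates.

### 3.2 A Parameterization with Fixed Dictionaries

Fix $\gamma,L'>0$. The next two propositions hold for a constant $\Lambda$ and all sufficiently small $h>0$. The dictionaries do not depend on the function being approximated.

**Proposition 3.2 (Cost dictionary).** *There are $O(h^{-D})$ Gaussians $\phi_m(y)$ with a common covariance $\sigma^2I$, and $O(h^{-d})$ positive ReLU networks $\psi_i(x)$ with $\mathrm{polylog}(1/h)$ nonzero weights each, such that*

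$$\mathcal S_h=\Big\{\sum_{i,m}u_{im}\psi_i(x)\phi_m(y):\ u_{im}\in[1/\Lambda,\Lambda]\Big\}$$

*has the following properties. Every $s\in\mathcal S_h$ satisfies $s\lesssim1$ on $\mathcal X\times\mathbb R^D$ and $s\gtrsim1$ on $\mathcal X\times\mathcal Y$. Every $F$ with $\|\log F\|_\gamma\le L'$ is within $O(h^\gamma)$ of some $s\in\mathcal S_h$, uniformly on $\mathcal X\times\mathcal Y$.*

**Proposition 3.3 (Potential dictionary).** *There are Gaussian mixtures $g_i$, with $O(h^{-D})$ components in total, such that*

$$\mathcal G_h=\Big\{\sum_iu_ig_i:\ u_i\in[1/\Lambda,\Lambda]\Big\}$$

*has the following properties. Every $g\in\mathcal G_h$ satisfies $g\asymp1$ on $\mathcal Y$ and $\int_{\mathcal Y^c}g\lesssim h^{2\gamma}$. Every $F$ with $\|\log F\|_\gamma\le L'$ is within $O(h^\gamma)$ of some $g\in\mathcal G_h$, uniformly on $\mathcal Y$. The covariances are diagonal, and all but $O(h^{-D+1/3})$ of them are equal.*

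For $s\in\mathcal S_h$ and any Gaussian mixture $g$, set

$$c^\theta=-\log s-\frac{\|y\|^2}{2\sigma^2},\qquad f^\theta=\log g-\frac{\|y\|^2}{2\sigma^2}.\tag{3}$$

The quadratic term turns each $\phi_m$ into the exponential of an affine function, and each component of $g$ into another Gaussian. So (3) is a model of the form (1), with constant $a_m$, and $\pi^\theta(y|x)\propto s(x,y)g(y)$.

### 3.3 Approximation Rates

Let $\mathcal E_N(\nu)$ be the infimum of $\mathrm{KL}(\nu\|g)$ over normalized mixtures $g$ of at most $N$ Gaussians.

**Theorem 3.4 (Rates in $M$ and $N$).**

**(a)** *For all $\pi^*\in\mathcal C_\beta$ and $M,N\ge1$,*

$$\inf_{\Theta_{M,N}}\mathcal K\ \lesssim\ M^{-2\beta/D}+\mathcal E_N(\pi_y^*).$$

*It suffices to use constant $a_m$ and a network $(v_m)_{m\le M}$ with $O(M^{1+d/D})$ nonzero weights. Moreover, $\mathcal E_N(\nu)\lesssim N^{-2\alpha/D}$ for $\nu\in\mathcal V_\alpha$.*

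**(b)** *For every $M$ there is $\pi^*\in\mathcal C_\beta$ with uniform marginals such that every model with $M$ cost terms has $\mathcal K\gtrsim M^{-2\beta/D}$. This holds even if $f^\theta$, $a_m$ and $v_m>0$ are arbitrary measurable functions.*

**(c)** *There is a constant $C_0$ such that, for $N\ge C_0\log^{4D}(2M)$,*

$$M^{-\frac{2\beta}D}+(M+N\log2N)^{-\frac{2\alpha}D}\ \lesssim\ \sup_{\mathcal C_\beta(\mathcal V_\alpha)}\ \inf_{\Theta_{M,N}}\mathcal K\ \lesssim\ M^{-\frac{2\beta}D}+(M+N)^{-\frac{2\alpha}D}.$$

*The lower bound holds for all $M,N$. If we allow only models in which all but $(M+N)/\log(M+N)$ of the $B_n$ are equal, the right-hand side is the exact order.*

So error $\delta$ is reached on $\mathcal C_\beta(\mathcal V_\alpha)$ with

$$M\asymp\delta^{-D/(2\beta)},\qquad N\asymp\delta^{-D/(2\alpha)}.$$

No potential can reduce this order of $M$. If $\alpha<\beta$ and $M$ has this order, then $N$ is optimal up to a factor $\log(1/\delta)$. Although the model has $MN$ Gaussian components, its worst-case accuracy on rough marginals is governed by $M+N$.

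### 3.4 Learning Rates

Let $\mathfrak R_R(\mathcal V)=\inf_{\hat g}\sup_{\nu\in\mathcal V}\mathbb E\,\mathrm{KL}(\nu\|\hat g)$ be the minimax risk of density estimation from $R$ samples. Take

$$h_1\asymp P^{-1/(2\beta+d+D)},\qquad h_2\asymp R^{-1/(2\alpha+D)}.$$

Build $\mathcal S_{h_1}$ with $\gamma=\beta$ and $\mathcal G_{h_2}$ with $\gamma=\alpha$, taking $L'$ to be a sufficiently large multiple of $L$.

Adding one function of $y$ to both $c^\theta$ and $f^\theta$, or a function of $x$ to $c^\theta$, leaves $\pi^\theta$ unchanged. It can change (2), because the three averages use different samples. We control this freedom by penalizing

$$\Gamma_\mu(s,g)=\sup_{x\in\mathcal X}\Big|\int_{\mathcal Y}\log s(x,y)\,dy\Big|+\Big\|\int\log s(x,\cdot)\,\mu(dx)\Big\|_{L^2(\mathcal Y)}+\Big|\int_{\mathcal Y}\log g\Big|,$$

evaluated at the empirical law $\hat\mu$ of $x_1,\dots,x_Q$.

**Theorem 3.5 (Semi-supervised minimax rates).**

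**(a)** *For every set $\mathcal V$ of densities on $\mathcal Y$ that contains the uniform density,*

$$\inf_{\hat\pi}\sup_{\mathcal C_\beta(\mathcal V)}\mathbb E\,\mathcal K(\hat\pi)\ \asymp\ P^{-\frac{2\beta}{2\beta+d+D}}+\mathfrak R_R(\mathcal V).$$

*The infimum is over all estimators, and the constants do not depend on $\mathcal V$.*

**(b)** *Let $\hat\theta$ minimize $\widehat{\mathcal L}+\Gamma_{\hat\mu}^2$ over the models (3) with $(s,g)\in\mathcal S_{h_1}\times\mathcal G_{h_2}$. Then*

$$\sup_{\mathcal C_\beta(\mathcal V_\alpha)}\mathbb E\,\mathcal K(\hat\theta)\ \asymp\ \inf_{\hat\pi}\sup_{\mathcal C_\beta(\mathcal V_\alpha)}\mathbb E\,\mathcal K(\hat\pi)\ \asymp\ P^{-\frac{2\beta}{2\beta+d+D}}+R^{-\frac{2\alpha}{2\alpha+D}}.$$

Comparison with $R=P$ shows that unpaired targets can improve the rate exactly when $\alpha/D<\beta/(d+D)$. For example, let $d=D=2$, $\alpha=1$ and $\beta=6$. Pairs alone give $P^{-1/2}$, while $R\ge P^{3/2}$ gives $P^{-3/4}$. The order never depends on $Q$. This agrees with the ablation of Persiianov et al. (2024, Appendix C.1.2), in which target samples helped more than source samples.

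## 4 Related Works

**Mixture potentials.** Korotin et al. (2024) proved universality of Gaussian mixture potentials for the quadratic cost. For that cost and Gaussian mixture marginals, Huang (2026) obtained the rate $N^{-1/D}\log^2N$. Puchkin et al. (2025) bound the statistical error of potential estimation. The cost is known in these works, so neither $M$ nor $P$ appears.

**Mixture approximation.** Norets (2010) proved KL approximation of conditional densities. Ishtiaque et al. (2026) added ReLU weights, with a rate slightly slower than $M^{-1/(2D)}$ for differentiable targets of possibly unbounded support. Nguyen (2026) showed, for unconditional mixtures, that a second moment is necessary, and that it is sufficient under further regularity. The necessity part of Proposition 3.1 adapts that argument.

The exponent $2\beta/D$ is known up to logarithms for densities that are smooth on the whole response space (Kruijer et al., 2010; Norets & Pati, 2017). These bounds depend on the smoothness of the entire density, whereas our $M$ depends only on that of the cost. Lemma A.1 combines their idea of positive approximate deconvolution with band-limited discretization, as used for signed Gaussian sums by Hangelbroek & Ron (2010).

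**Lower bounds.** Restricting exponentials to a lattice to obtain polynomials is a known device (Bartlett & Williamson, 1996). Counting their sign patterns typically loses a logarithm (Maiorov & Meir, 2000). We use classical volume bounds for complex varieties instead.

**Extra marginal data.** Hall & Neumeyer (2006) used copulas to exploit marginal samples when the dependence is smooth. Meziani et al. (2022) factor a conditional density into a marginal and a ratio. The ratio estimator in the proof of Theorem 3.5(a) is that of Nguyen et al. (2010). Our additions are matching KL bounds for general marginal classes and the optimality of the EBiEOT loss.

## 5 Discussion

**Contributions & potential impact.** The results give a rule for sizing EBiEOT-GMM. The cost should grow with the number of pairs, and the potential with the number of target samples. Constant slopes, diagonal covariances and frozen hidden layers suffice for the optimal statistical rate.

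**Limitations & future work.** For unrestricted covariances, we have not closed the logarithmic gap in Theorem 3.4(c). The rates assume bounded supports and known smoothness, and their constants deteriorate as the entropic regularization vanishes. Theorem 3.5(b) concerns a global minimizer and does not analyze gradient descent. We report no experiments.

## A Proofs

We write $\mu=\pi_x^*$ and $\nu=\pi_y^*$.

### A.1 Universal Approximation

*Proof of Proposition 3.1.* Assume the three conditions. Suppose that conditional densities $q_k$ converge to $q$ in $\pi^*$-probability and are all bounded below by one positive multiple of a Gaussian. Then $\log(\pi^*/q_k)$ has an integrable upper bound, and Fatou's lemma gives $\limsup\mathcal K(q_k)\le\mathcal K(q)$. We use this three times.

First, fix $\eta\in(0,1)$ and put $q=(1-\eta)\pi^*(\cdot|x)+\eta\mathcal N(0,I)$, so that $\mathcal K(q)\le-\log(1-\eta)$. As $\sigma\to0$, the convolutions $q*\mathcal N(0,\sigma^2I)$ tend to $q$ in $L^1(\mu\otimes dy)$. For $\sigma\le1$ they are at least $\eta2^{-D/2}\mathcal N(0,I)$. Hence, for some $\sigma$,

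$$q'=(1-\eta)\,q*\mathcal N(0,\sigma^2I)+\eta\,\mathcal N(0,\sigma^2I)$$

satisfies $\mathcal K(q')\le\eta-2\log(1-\eta)$.

Second, push the mixing law $q(\cdot|x)$ forward by finite-valued maps that tend to the identity. This gives finite mixtures with constant centers that converge pointwise to $q'$ and retain its last term.

Third, fix such a mixture. Keep the constant weight $\eta$, approximate the other weights in $\mu$-probability by ReLU networks with values in $(0,1]$, and renormalize. The Gaussian lower bound is divided by at most the number of components. Each resulting mixture has the form (1) with $e^{f^\theta}=\mathcal N(0,\sigma^2I)$. Letting $\eta\to0$ proves sufficiency.

Conversely, let $\mathcal K(\theta)<\infty$. Then conditional densities exist. Since $\pi^\theta$ is bounded and $\mathbb E\log^+(\pi^*/\pi^\theta)\le\mathcal K(\theta)+1$, we get $\mathbb E\log^+\pi^*<\infty$. The component means grow at most linearly in $x$. So for small $t>0$,

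$$\log\int e^{t\|y\|^2}\pi^\theta(y|x)\,dy\le C_\theta(1+\|x\|^2).$$

The Donsker–Varadhan inequality gives $t\,\mathbb E\|y\|^2\le\mathcal K(\theta)+C_\theta(1+\mathbb E\|x\|^2)$. ∎

### A.2 Construction of the Dictionaries

Put $\kappa=\min(\gamma,1)/2$, $\lambda=\sqrt{\kappa/\gamma}$, $T=\kappa\log(1/h)$ and $\sigma^2=Th^2$. In dimension $k$, define

$$\mathcal Z_k=\lambda h\mathbb Z^k\cap[-\sqrt h,1+\sqrt h]^k,\qquad\phi_z=(\lambda h)^k\,\mathcal N(\cdot|z,\sigma^2I).$$

The Gaussians are wider than the mesh by a factor of order $\sqrt{\log(1/h)}$. This lets us use only $O(h^{-k})$ of them.

**Lemma A.1 (Positive Gaussian sums).** *For small $h$, the sum $\sum_{z\in\mathcal Z_k}\phi_z$ is at most $2$ on $\mathbb R^k$ and at least $1/2$ on $[0,1]^k$. If $\|\log F\|_\gamma\le L'$, there are $u_z\in[1/\Lambda,\Lambda]$ with $|F-\sum_{z\in\mathcal Z_k}u_z\phi_z|\lesssim h^\gamma$ on $[0,1]^k$.*

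*Proof.* Extend $\log F$ to $\mathbb R^k$. Let $\hat\chi$ be real, even and smooth, supported in the unit ball and equal to $1$ near $0$. Write $\chi_h=h^{-k}\chi(\cdot/h)$. The moments of $\chi$ of positive order vanish, so Taylor's formula gives $|F*\chi_h-F|\lesssim h^\gamma$.

Define $K$ by $\hat K(\xi)=\hat\chi(\xi)e^{T\|\xi\|^2/2}$, and put $U=F*K_h$. Then

$$U*\mathcal N(0,\sigma^2I)=F*\chi_h.$$

The derivatives of $\hat K$ up to order $k+2$ are $O(e^T)=O(h^{-\kappa})$. Therefore $|K(t)|\lesssim h^{-\kappa}(1+\|t\|)^{-k-2}$. Since $\int K=1$ and $F$ is $2\kappa$-Hölder, $|U-F|\lesssim h^{2\kappa}h^{-\kappa}$. For small $h$, this gives $1/\Lambda\le U\le\Lambda$.

The spectrum of $U$ lies in the ball of radius $1/h$. So $U$ is entire, and $|U(z+iw)|\le\Lambda e^{\|w\|/h}$ by Bernstein's inequality. Consider the Fourier transform of $z\mapsto U(z)\mathcal N(t|z,\sigma^2I)$ at a frequency $\|\xi\|\ge1/h$. An imaginary contour shift of length $\sigma^2(\|\xi\|-1/h)$ bounds it by

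$$\Lambda\exp\big(-\sigma^2(\|\xi\|-1/h)^2/2\big).$$

At $\xi=2\pi j/(\lambda h)$, $j\in\mathbb Z^k\setminus\{0\}$, this is at most $\Lambda e^{-T\|j\|^2/\lambda^2}=\Lambda h^{\gamma\|j\|^2}$. Poisson summation now gives, for all $t$,

$$\Big|\sum_{z\in\lambda h\mathbb Z^k}U(z)\phi_z(t)-F*\chi_h(t)\Big|\lesssim h^\gamma.$$

On the cube, the nodes outside $\mathcal Z_k$ contribute $O(e^{-h/(4\sigma^2)})$, which is smaller than every power of $h$. Take $u_z=U(z)$. The case $F=U=1$ gives the bounds on $\sum\phi_z$. ∎

*Proof of Proposition 3.2.* Apply Lemma A.1 with $k=d+D$. The basis functions factor as $\phi_i(x)\phi_m(y)$, with $i\in\mathcal Z_d$ and $m\in\mathcal Z_D$. A Gaussian of height at most $1$ can be approximated uniformly within $\eta$ by a ReLU network with $\mathrm{polylog}(1/\eta)$ nonzero weights (Elbrächter et al., 2021, §VIII). Do this for $\phi_i$ with $\eta=h^{\gamma+d}$, and let $\psi_i$ be the maximum of that network and $\eta$. Then $\sum_i|\psi_i-\phi_i|\lesssim h^\gamma$. As $\sum_m\phi_m\le2$, the replacement changes each sum by $O(h^\gamma)$. ∎

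The next lemma handles the jump at the boundary.

**Lemma A.2 (A mixture close to the indicator of the cube).** *For small $\eta>0$ there is a mixture $W$ of $O(\log^{4D}(1/\eta))$ Gaussians with diagonal covariances such that $|W-1|\lesssim\eta$ on $\mathcal Y$ and $\int_{\mathcal Y^c}W\lesssim\eta$.*

*Proof.* Write $\eta=e^{-A/2}$ and

$$H(t)=e^{-A(t-1)^2}-e^{-A(t^2+1)}=e^{-A(t^2+1)}(e^{2At}-1).$$

If $|\arg t|\le\pi/6$, then $\operatorname{Re}t^2\ge|t|^2/2$, so $|H(t)|\le2A|t|e^Ae^{-A(|t|-2)^2/2}$. Thus $w\mapsto H(e^w)$ has $L^1$ norm $O(\sqrt Ae^A)$ on each horizontal line with $|\operatorname{Im}w|\le\pi/6$. Its Fourier transform is therefore $O(\sqrt Ae^{A-\pi|\xi|/6})$. Poisson summation with step $1/A$ gives, for all $y>0$,

$$\sum_{j\in\mathbb Z}H(ye^{j/A})=I_A+O(e^{-A}),\qquad I_A=A\int_0^\infty H(t)\frac{dt}t\gtrsim\sqrt A.$$

Define the Gaussian mixture

$$W_0(y)=I_A^{-1}\sum_{-3A\le j\le A^2}e^{-A(ye^{j/A}-1)^2}.$$

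Each summand differs from $H(ye^{j/A})$ by at most $e^{-A}$. For $t>0$ we have $0\le H(t)\le2Ate^{-A(t-1)^2}$. If $y\in[\eta,2]$, the omitted arguments $ye^{j/A}$ are below $1/10$ or above $e^{A/2}$, so their terms sum to $O(A^2e^{-0.8A})$. If $y\le0$, every retained index has $(ye^{j/A}-1)^2\ge1+e^{-6}y^2$. For large $A$ we conclude that

$$|W_0-1|\le\eta\ \text{ on }[\eta,2],\qquad W_0\le2\ \text{ on }\mathbb R,\qquad W_0(y)\le\eta e^{-y^2}\ \text{ for }y\le0.$$

So $W_0(y+\eta)W_0(1+\eta-y)$ equals $1+O(\eta)$ on $[0,1]$ and has mass $O(\eta)$ elsewhere. Take its product over the $D$ coordinates. It has $O(A^{4D})$ Gaussian terms. ∎

*Proof of Proposition 3.3.* Use Lemma A.1 with $k=D$ and Lemma A.2 with $\eta=h^{2\gamma}$. For $z\in\mathcal Z_D$, put $g_z=\phi_z$ if $z\in[\sqrt h,1-\sqrt h]^D$, and $g_z=\phi_zW$ otherwise. On $\mathcal Y$ we have $\sum u_zg_z=(1+O(\eta))\sum u_z\phi_z$.

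Outside $\mathcal Y$, the nodes of the first kind have total mass $O(e^{-h/(2\sigma^2)})$. Those of the second kind have mass at most $2\Lambda\int_{\mathcal Y^c}W\lesssim\eta$. They produce $O(h^{-D+1/2}\log^{4D}(1/h))=O(h^{-D+1/3})$ components. ∎

### A.3 Upper Bounds on the Approximation Error

Put $\varphi(t)=t-1-\log t$ and

$$\mathcal D(\rho,g)=\int_{\rho>0}\rho\,\varphi(g/\rho)+\int_{\rho=0}g.$$

For probability densities this is $\mathrm{KL}(\rho\|g)$. If $\rho$ vanishes outside $\mathcal Y$ and $\rho,g\asymp1$ on $\mathcal Y$, then

$$\mathcal D(\rho,g)\lesssim\sup_{\mathcal Y}|\rho-g|^2+\int_{\mathcal Y^c}g.\tag{4}$$

**Lemma A.3 (The two errors add).** *Let $\rho\ge0$ vanish outside $\mathcal Y$, with $\int\rho\asymp1$. Let $g\ge0$ have a finite positive integral. Suppose $r,s\asymp1$ on $\mathcal Y$ and $0<s\lesssim1$ on $\mathbb R^D$. Then the densities $p\propto r\rho$ and $q\propto sg$ satisfy*

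$$\mathrm{KL}(p\|q)\lesssim\int(s-r)^2\rho+\mathcal D(\rho,g).$$

*Proof.* Applying $\log t\le t-1$ to the ratio of the normalizing constants gives $\mathrm{KL}(p\|q)\le\mathcal D(r\rho,sg)/\int r\rho$. Where $\rho=0$, use $sg\lesssim g$. Elsewhere put $a=s/r\asymp1$ and $b=g/\rho$. Then

$$\varphi(ab)=\varphi(a)+\varphi(b)+(a-1)(b-1)\lesssim(a-1)^2+\varphi(b),$$

because $(b-1)^2\lesssim\varphi(b)$ for $b\le2$, and $b-1\lesssim\varphi(b)$ for $b\ge2$. Integrate against $r\rho$. ∎

For $\pi^*\in\mathcal C_\beta$ we have $\pi^*(y|x)=r(x,y)\nu(y)$. So for $s\in\mathcal S_h$ or $s\equiv1$, and any density $g$, the conditional density proportional to $sg$ satisfies

$$\mathcal K\lesssim\|s-r\|^2_{L^2(\mu\otimes\nu)}+\mathrm{KL}(\nu\|g).\tag{5}$$

*Proof of Theorem 3.4(a).* Apply (3), (5) and Proposition 3.2 with $\gamma=\beta$ and $h\asymp M^{-1/D}$. The network has $O(h^{-d-D})$ nonzero weights. For bounded $M$, use the zero cost.

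For $\nu\in\mathcal V_\alpha$, apply Proposition 3.3 with $\gamma=\alpha$ and $h\asymp N^{-1/D}$. Then (4) and Lemma A.3 with $r=s=1$ give $\mathcal E_N(\nu)\lesssim h^{2\alpha}$. For bounded $N$, use one standard Gaussian. ∎

*Proof of the upper bound in Theorem 3.4(c).* We may assume that $M+N$ is large. If $N\ge M$, use the construction in (a). It has $O(N^{1-1/(3D)})$ exceptional covariances.

If $M>N$, approximate $r\nu$ by Proposition 3.2 with $\gamma=\alpha$ and $h\asymp M^{-1/D}$. Take $g=W$ with $\eta=M^{-2\alpha/D}$, which has at most $C_0\log^{4D}(2M)$ components. Lemma A.3 with $\rho=1_{\mathcal Y}$ and (4) give $\mathcal K\lesssim M^{-2\alpha/D}$. Both constructions satisfy the restriction on the covariances. ∎

### A.4 Lower Bounds on the Approximation Error

We use three classical facts.

- **Volumes** (Lelong, Wirtinger; see Chirka, 1989, §§14–15). Let $V$ be an irreducible complex affine variety of dimension $q\ge1$. In a ball of radius $t$ centered on $V$, its $2q$-dimensional volume is at least that of a ball of radius $t$ in $\mathbb C^q$. In any ball, its volume is the sum of the volumes of its projections to the coordinate $q$-planes, counted with multiplicity.
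- **Multihomogeneous Bézout bound** (Morgan & Sommese, 1987). Split $p$ variables into groups of sizes $p_1,p_2,p_3$. If $p$ polynomials each have degree at most $d_i\ge1$ in group $i$, they have at most $\frac{p!}{p_1!p_2!p_3!}\prod_id_i^{p_i}$ isolated common zeros.
- **Varshamov–Gilbert bound** (Massart, 2007, Lemma 4.7). The set $\{\pm1\}^n$ contains at least $e^{n/8}$ points at mutual Hamming distance at least $n/4$.

Let $\mathcal J=\{0,\dots,\ell-1\}^D$ and $n=\ell^D$. Consider two blocks of $K\ge1$ atoms $(u_m,z_m)\in\mathbb C\times\mathbb C^D$, and $K'$ further variables $\xi$. A rational map $\Phi=(\Phi_j)_{j\in\mathcal J}$ of these variables has *type $(K,K')$* if:

- it is invariant under permutations of the atoms within each block;
- each $\Phi_j$ is a quotient of polynomials of total degree at most $2$ in the $u$'s, $2D\ell$ in the $z$'s and $3D^2\ell^2$ in $\xi$.

**Lemma A.4 (An unreachable sign pattern).** *There is $\epsilon=\epsilon(D)>0$ with the following property. If $\Phi$ has type $(K,K')$ and $K+K'\log n\le\epsilon n$, then there is $\tau\in\{\pm1\}^{\mathcal J}$ such that every value of $\Phi$ has $|\Phi_j-\tau_j|>1/2$ for more than $n/100$ indices.*

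*Proof.* Suppose not.

*Packing.* Each Varshamov–Gilbert point is then matched within $1/2$ outside some set of $\lfloor n/100\rfloor$ indices. There are at most $(100e)^{n/100}\le e^{n/16}$ such sets, so one of them serves at least $e^{n/16}$ points. Let $\Phi'$ be $\Phi$ with these coordinates deleted. It has at least $e^{n/16}$ values of norm at most $\frac32\sqrt n$, at mutual distance at least $\sqrt{0.24n}>\sqrt n/3$.

Let $V$ be the Zariski closure of the image of $\Phi'$. It is irreducible, and its dimension satisfies $1\le q\le p:=2K(D+1)+K'$. Let $\Delta$ be the largest degree of a dominant projection of $V$ to a coordinate $q$-plane. The other projections have image of volume zero. The balls of radius $\sqrt n/6$ around our values are disjoint and lie in a ball of ten times that radius. The volume facts give

$$e^{n/16}\le\binom nq\,\Delta\,10^{2q}.\tag{6}$$

*Degree.* Let $\Phi_I$ be $q$ coordinates that attain $\Delta$, so that $[\mathbb C(\Phi'):\mathbb C(\Phi_I)]=\Delta$. Let $\mathbb F$ be the field of rational functions in all $p$ variables. Consider the variables $\xi$ and, for each block, the invariant polynomials

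$$\sum_mu_mz_m^j,\qquad j\in\{0,\dots,2\ell-1\}^D.$$

Their Jacobian has rank $p$ when all $u_m=1$ and the $z_m$ in each block are distinct points of $\mathcal J$. Indeed, by tensor-product Hermite interpolation, the values and gradients at such points are independent functionals on polynomials of degree below $2\ell$ in each variable.

So some list $\Psi$ of these invariants completes $\Phi_I$ to a transcendence basis of $\mathbb F$. Adjoining algebraically independent elements preserves degrees, so $[\mathbb C(\Phi',\Psi):\mathbb C(\Phi_I,\Psi)]=\Delta$. The field $\mathbb C(\Phi',\Psi)$ is fixed by the $K!^2$ permutations, which act faithfully on $\mathbb F$. Therefore

$$\Delta\,K!^2\le[\mathbb F:\mathbb C(\Phi_I,\Psi)].$$

The right-hand side counts the points in a generic fiber of $(\Phi_I,\Psi)$. After clearing denominators, these are isolated zeros of $p$ polynomials with the stated degrees. The Bézout bound gives

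$$\Delta\le\frac{3^p\,2^{2K}(2D\ell)^{2KD}(3D^2\ell^2)^{K'}}{K!^2}\le C^p\,(n/K)^{2K}\,n^{2K'}.$$

Since $p\lesssim\epsilon n$, the logarithm of the right-hand side of (6) is $O(\epsilon\log(1/\epsilon))\,n$. For small $\epsilon$ this is a contradiction. ∎

**Hard instances.** Fix a smooth function supported in $(0,1)$ that has mean zero, is bounded by $1$ in modulus, and equals $1$ on an interval. Let $\omega_k$ be its $k$-fold tensor power. For signs $\tau_j$, put

$$H_\tau(t)=A\sum_{j\in\{0,\dots,\ell-1\}^k}\tau_j\,\omega_k(\ell t-j),\qquad A=A_0\ell^{-\gamma}.\tag{7}$$

The supports are disjoint, and $\|H_\tau\|_\gamma\lesssim A_0$. We choose the constant $A_0\le1/2$ so small that the log-densities below have Hölder norm at most $L$.

*Proof of Theorem 3.4(b).* Take the least $\ell$ with $M\le\epsilon\ell^D$, and use (7) with $k=D$ and $\gamma=\beta$. The map

$$\Phi_j=\frac1A\Big(\frac{\sum_{m\le M}u_mz_m^j}{\sum_{m\le M}u_m'(z'_m)^j}-1\Big)$$

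has type $(M,0)$. Take $\tau$ from Lemma A.4. The density $1+\omega_d(x)H_\tau(y)$ has uniform marginals and belongs to $\mathcal C_\beta$.

Suppose that a model has $\mathcal K\le\delta^2A^2$. The sets $\{\omega_d=0\}$ and $\{\omega_d=1\}$ have positive measure in $\mathcal X$. By Pinsker's inequality they contain points $x_0$ and $x_1$ such that $p_i=\pi^\theta(\cdot|x_i)$ satisfy

$$\int_{\mathcal Y}\big(|p_0-1|+|p_1-1-H_\tau|\big)\lesssim\delta A.$$

Averaging over $t\in\{\omega_D=1\}$ gives a shifted grid $y_j=(j+t)/\ell$ with

$$\frac1n\sum_{j\in\mathcal J}\big(|p_0(y_j)-1|+|p_1(y_j)-1-A\tau_j|\big)\lesssim\delta A.\tag{8}$$

For a small constant $\delta$, all but $n/100$ of the summands are at most $A/10$. At those indices,

$$|p_1(y_j)/p_0(y_j)-1-A\tau_j|\le A/2.$$

The potential cancels in this ratio. Also $v_me^{\langle a_m,y_j\rangle}/Z^\theta=u_mz_m^j$, where $z_m=e^{a_m/\ell}$ coordinatewise and $u_m$ absorbs $t$. So a value of $\Phi$ contradicts the choice of $\tau$. Hence $\mathcal K\gtrsim A^2\asymp M^{-2\beta/D}$. ∎

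*Proof of the lower bounds in Theorem 3.4(c).* The first term follows from (b). For the second, consider models in which all but $N_1$ covariances are equal. Use (7) with $k=D$ and $\gamma=\alpha$, and let $\pi^*$ have density $1+H_\tau(y)$ on $\mathcal X\times\mathcal Y$.

On a shifted grid, a weighted Gaussian equals $uz^j\prod_{i,i'}\xi_{ii'}^{j_ij_{i'}}$, where $\xi$ depends only on its covariance and $\ell$. Put the cost terms in the first block and the components with the common covariance in the second. Treat the common $\xi$ and all parameters of the other components as further variables. Then $(\pi^\theta(y_j|x)-1)/A$ is a value of one fixed map of type $(K,K')$, with

$$K=M+N,\qquad K'=3D^2(N_1+1).$$

Lemma A.4 applies to this map for some $n\asymp K+K'\log K'$. Take the resulting $\tau$. The argument leading to (8), with a single point $x$, gives

$$\mathcal K\gtrsim A^2\asymp\big(M+N+N_1\log(2+N_1)\big)^{-2\alpha/D}.$$

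The choices $N_1=N$ and $N_1=\lfloor(M+N)/\log(M+N)\rfloor$ give the two claims. ∎

### A.5 Learning Rates

We need a standard localization bound.

**Lemma A.5 (Finite-dimensional fluctuations).** *Let $\mathcal U$ be a subset of a $K$-dimensional space of functions, with all $u\in\mathcal U$ satisfying $u\asymp1$. Fix $u_0\in\mathcal U$, and let $F$ be the logarithm or the identity. Let $\mathbb P_n$ be the empirical law of $n$ independent draws from $\mathbb P$. Put $T(u)=|(\mathbb P_n-\mathbb P)(F(u)-F(u_0))|$. Then, for each $\zeta>0$,*

$$\mathbb E\sup_uT(u)^2\lesssim\frac Kn,\qquad\mathbb E\sup_u\big(T(u)-\zeta\|u-u_0\|_{L^2(\mathbb P)}^2\big)\le C_\zeta\frac Kn.$$

*Proof.* Let $T_t$ be the supremum of $T$ over $\|u-u_0\|\le t$. Symmetrization, contraction and Cauchy–Schwarz in an orthonormal basis give $\mathbb ET_t\lesssim t\sqrt{K/n}$. The functions involved are bounded and have variance $O(t^2)$. So Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-b}$,

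$$T_t\lesssim\mathbb ET_t+t\sqrt{b/n}+b/n.$$

Taking $t\asymp1$ and integrating the tail proves the first claim.

For the second, use $t_j=2^j/\sqrt n$ and $b+j$, for $j\ge0$. Outside an event of probability $2e^{-b}$, every $j$ satisfies $T_{t_j}\le\zeta t_j^2/4+C_\zeta(K+b)/n$. For each $u$, take the least $j$ with $\|u-u_0\|\le t_j$, and integrate the tail. ∎

*Proof of Theorem 3.5(a).* **Upper bound.** Put $P'=\lfloor P/2\rfloor$, and let $\hat s$ minimize

$$\frac1{P'}\sum_{i\le P'}s(x_{2i-1},y_{2i})-\frac1P\sum_{i\le P}\log s(x_i,y_i)$$

over $\mathcal S_{h_1}$. Up to an additive constant, the expectation of this criterion is $\int r\varphi(s/r)\,d(\mu\otimes\nu)\asymp\|s-r\|^2$, in the norm of $L^2(\mu\otimes\nu)$.

Compare $\hat s$ with the approximation $s_0$ of $r$ from Proposition 3.2. Apply Lemma A.5 to each average, with a small constant $\zeta$. Since $r\asymp1$, the quadratic terms can be absorbed, and

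$$\mathbb E\|\hat s-r\|^2\lesssim h_1^{2\beta}+h_1^{-d-D}/P\asymp P^{-2\beta/(2\beta+d+D)}.$$

Now take any density estimator $\hat g$ based on $y_1,\dots,y_R$, and apply (5) to $\hat\pi\propto\hat s\hat g$.

**Lower bound.** First take $\pi^*=\mathrm{Unif}(\mathcal X)\otimes\nu$ with $\nu\in\mathcal V$. Average $\hat\pi(\cdot|x)$ over $x$ and over the source samples. This gives an estimator of $\nu$ whose risk is no larger, by convexity. Hence the minimax risk is at least $\mathfrak R_R(\mathcal V)$.

Next take the densities $1+H_\tau(x,y)$ from (7), with $k=d+D$ and $\gamma=\beta$. Their marginals are uniform, so the additional unpaired samples carry no information on $\tau$. Flipping one sign changes the law of the data by $O(PA^2\ell^{-k})$ in KL divergence. This is at most $1$ for a suitable $\ell\asymp P^{1/(2\beta+k)}$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\tau$ then errs on a constant fraction of the signs in expectation, for some $\tau$. Decoding each sign by $L^1$ distance on its cell gives $\mathbb E\|\hat\pi-1-H_\tau\|_{L^1(\mathcal X\times\mathcal Y)}\gtrsim A$. Pinsker's and Jensen's inequalities give $\mathbb E\mathcal K\gtrsim A^2\asymp P^{-2\beta/(2\beta+d+D)}$. ∎

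*Proof of Theorem 3.5(b).* The same Assouad argument, with $k=D$ and $\gamma=\alpha$, gives $\mathfrak R_R(\mathcal V_\alpha)\gtrsim R^{-2\alpha/(2\alpha+D)}$. By (a), it remains to bound the risk of $\hat\theta$. A measurable minimizer exists, because the objective is continuous on a compact box of coefficients. Put $J=\mathcal K+\Gamma_\mu^2$.

**A centered comparator.** Define

$$\log s^*=\log r-\int\log r\,d\mu-\int_{\mathcal Y}\log r\,dy+\int\!\!\int_{\mathcal Y}\log r\,dy\,d\mu.$$

Let $\log g^*$ be $\log\nu+\int\log r\,d\mu$, shifted to have mean zero on $\mathcal Y$. Then $\pi^*(y|x)\propto s^*g^*$ and $\Gamma_\mu(s^*,g^*)=0$. Also $\|\log s^*\|_\beta\le L'$ and $\|\log g^*\|_\alpha\le L'$. Propositions 3.2 and 3.3, Lemma A.3 and (4) give a model $\theta_0=(s_0,g_0)$ in our family with

$$J(\theta_0)\lesssim h_1^{2\beta}+h_2^{2\alpha}.\tag{9}$$

**Control of each factor.** For every $\theta=(s,g)$ in the family, $s$, $g$ and $Z=\int_{\mathbb R^D}sg\,dy$ are of order $1$ on the cubes. Put $\Delta_s=\log(s/s_0)$, and define $\Delta_g$ and $\Delta_Z$ likewise. Then

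$$E:=\Delta_s+\Delta_g-\Delta_Z=\log(\pi^\theta/\pi^{\theta_0}).$$

Take norms in $L^2(\mu\otimes dy)$ on $\mathcal X\times\mathcal Y$. KL divergence dominates squared Hellinger distance, and the conditional densities are of order $1$ there. So $\|E\|^2\lesssim\mathcal K(\theta)+\mathcal K(\theta_0)$.

Write $\Gamma=\Gamma_\mu(\theta)+\Gamma_\mu(\theta_0)$. Integrating $E$ in $y$ gives $\|\Delta_Z\|\le\|E\|+\Gamma$. Integrating it in $x$ gives $\|\Delta_g\|\le\|E\|+\Gamma+\|\Delta_Z\|$. Therefore

$$\|\Delta_s\|^2+\|\Delta_g\|^2+\|\Delta_Z\|^2\lesssim J(\theta)+J(\theta_0).\tag{10}$$

**The empirical penalty.** Let $\Xi=\sup_\theta|\Gamma_{\hat\mu}-\Gamma_\mu|$. For fixed $y$, the functions $s(\cdot,y)$ lie in the span of the $\psi_i$. Apply the first claim of Lemma A.5, add the variance $O(1/Q)$ of the base-point term, and integrate over $y$. This gives $\mathbb E\,\Xi^2\lesssim h_1^{-d}/Q$.

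**Conclusion.** The quadratic terms in (3) do not depend on $(s,g)$, so they cancel in $\widehat{\mathcal L}(\hat\theta)-\widehat{\mathcal L}(\theta_0)$. Minimality of $\hat\theta$ gives

$$\tfrac12J(\hat\theta)\le2J(\theta_0)+3\Xi^2+T_s+T_g+T_Z.$$

Here $T_s$, $T_g$ and $T_Z$ are the absolute deviations of the empirical means of $\Delta_s$, $\Delta_g$ and $\Delta_Z$ from their population means, evaluated at $\hat\theta$. They use $P$, $R$ and $Q$ samples.

The functions $s$, $g$ and $Z$ lie in linear spaces of dimensions $O(h_1^{-d-D})$, $O(h_2^{-D})$ and $O(h_1^{-d})$. The last holds because $Z$ is in the span of the $\psi_i$, whatever $g$ is. Apply Lemma A.5 to each term separately, which needs no independence between the three samples. Its norms are comparable to those in (10), so

$$\mathbb E(T_s+T_g+T_Z)\le C\zeta\big(\mathbb EJ(\hat\theta)+J(\theta_0)\big)+C_\zeta\Big(\frac{h_1^{-d-D}}P+\frac{h_2^{-D}}R+\frac{h_1^{-d}}Q\Big).$$

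Choose $\zeta$ with $C\zeta\le1/4$. By (9) and $Q\ge P$,

$$\mathbb E\,\mathcal K(\hat\theta)\lesssim h_1^{2\beta}+\frac{h_1^{-d-D}}P+h_2^{2\alpha}+\frac{h_2^{-D}}R\asymp P^{-\frac{2\beta}{2\beta+d+D}}+R^{-\frac{2\alpha}{2\alpha+D}}.\qquad∎$$
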